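# Momentum Decides Whether a Convex Loss Can Learn a Generalized Linear Model with Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses, momentum is known to give a quadratic speedup over gradient descent. We show that it also changes what can be learned. Nesterov's method with step $1/L$ and any momentum above $1/3$, or with its usual schedule, simulates *every* statistical query algorithm on a single strongly convex loss. The overhead in steps is logarithmic, and inverse polynomial precision suffices. In particular, it recovers the parameter of a generalized linear model whose link is unknown. With momentum below $1/3$, gradient descent included, *no* smooth convex loss of any dimension does this with polynomially many steps and inverse polynomial precision. For staircase functions of $d$ variables the gap is $d^{O(1)}$ against $2^{\Omega(\sqrt d)}$. The threshold $1/3$ is one case of a dichotomy for stationary first order methods.

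## 1 Introduction

A generalized linear model (GLM) asserts that $\mathbb E[y|x]=g(\langle w,x\rangle)$ for an increasing link $g$. When $g$ is known, gradient descent on a convex matching loss fits the model [8, 17]. When it is unknown, the standard remedy is the Isotron [18], which alternates between refitting the link and updating the parameter. Acharyya and Ghosh [4] proposed to treat this case, too, by first order minimization of a convex loss. They interpret the Isotron as gradient descent, and substitute Nesterov's method to gain speed.

This raises a question about all convex losses at once. Can either method, run on some convex loss, recover $w$ without being told $g$? We show that Nesterov's method can and gradient descent cannot. To our knowledge this is the first superpolynomial separation between the two on convex losses.

A small example shows where the difference comes from. Suppose a variable $a$ holds one statistic of the data $\xi$, and we want a variable $b$ to measure a second statistic $q(a;\xi)$, chosen according to $a$. The loss $\frac14(a^2+b^2)+\mu\,b\,q(a;\xi)$ does this, but convexity forces $\mu$ to be small. So $b$ receives a faint copy of the answer, and after several such handovers nothing legible is left.

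Now apply Nesterov's method with momentum $0.9$ to quadratics of curvature $1,0,0$ in turn. These three steps multiply the variable by $-1.71$. The method can therefore restore a faint signal using convex losses alone.

We attach to each stationary method an index $\vartheta$. Methods with $\vartheta>1$ can amplify, and we show that this makes them universal (Section 4). Methods with $\vartheta<1$ lose signal at every handover, however the loss is designed (Section 5). An unknown link requires an unbounded number of handovers (Section 6).

Three limits should be kept in mind. First, our positive results concern expressive power. The losses are engineered, and the answer is read from the iterate at a prescribed time, not from the minimizer. Second, the lower bounds count precision as a resource, as statistical query bounds do. Third, we do not settle the boundary case $\vartheta=1$.

## 2 Background

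**Notation:** Norms are Euclidean unless marked. An example is $\xi=(x,y)$. For a signed measure $\Delta$ and a vector valued function $\Gamma$, we write $\Delta\Gamma=\int\Gamma\,d\Delta$. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the optimization method.

A loss $\ell(z;\xi)$, $z\in\mathbb R^D$, is **admissible** if for every $\xi$ it is convex in $z$, its gradient is 1-Lipschitz, and $\|\nabla\ell(0;\xi)\|\le1$. The two numerical conditions only fix units. The risk is $L_P(z)=\mathbb E_P\,\ell(z;\xi)$.

**Bregman Divergence:** Let $D_\xi(z,z')=\ell(z;\xi)-\ell(z';\xi)-\langle\nabla\ell(z';\xi),z-z'\rangle$. For admissible losses [22],
$$D_\xi(z,z')\ge\tfrac12\|\nabla\ell(z;\xi)-\nabla\ell(z';\xi)\|^2,\qquad \langle\nabla L_P(z)-\nabla L_P(z'),z-z'\rangle\ge\|\nabla L_P(z)-\nabla L_P(z')\|^2. \tag{1}$$
We also use the three point identity
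$$\langle\nabla\ell(z';\xi)-\nabla\ell(z'';\xi),\,z-z'\rangle=D_\xi(z,z'')-D_\xi(z',z'')-D_\xi(z,z'). \tag{2}$$

A **statistical algorithm** with $k$ rounds, width $N$ and tolerance $\tau<1$ is a list of maps $q_t(s;\xi)\in[-1,1]^N$, where $s\in\mathbb R^N$ and $1\le t\le k$. An *execution* on $P$ is any sequence with $s_0=0$ and
$$\|s_t-\mathbb E_P\,q_t(s_{t-1};\xi)\|_\infty\le\tau .$$
Its output is $s_k$. Every statistical query algorithm [20] can be put in this form. The state holds the latest answers together with the memory, which is written as $\pm1$ bits and read back by taking signs. One last round writes the output.

## 3 Formulation

A **method** is an array of real numbers $h_{n,j}$. Fed with vectors $v_0,v_1,\dots$, it produces
$$z_n=-\sum_{j<n}h_{n,j}\,v_j .$$
A *$\zeta$-run* on $P$ is such a sequence with $\|v_n-\nabla L_P(z_n)\|\le\zeta$ for all $n$. The *exact run* has $\zeta=0$. Put $c_n=\sum_{j<n}h_{n,j}$. We assume throughout that, for some constant $C_h\ge1$,
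$$|h_{n,j}|\le C_h(n-j),\qquad c_{n+1}-c_n\ge1/C_h. \tag{3}$$

Nesterov's method [22], with step $\eta>0$ and momenta $\beta_n\in[0,1]$, is
$$\bar z_{n+1}=z_n-\eta v_n,\qquad z_{n+1}=\bar z_{n+1}+\beta_n(\bar z_{n+1}-\bar z_n),\qquad \bar z_0=z_0=0. \tag{4}$$
It has $h_{n,j}=\eta(1+\beta_j+\beta_j\beta_{j+1}+\dots+\beta_j\cdots\beta_{n-1})$, so it satisfies (3). By the **accelerated method** we mean (4) with $\eta=1$ and $\beta_n\to1$, as in the usual schedule.

### 3.1 The Index of a Method

A method is *stationary* if $h_{n,j}=h_{n-j}$. Its **index** is then
$$\vartheta=-\inf_{|\omega|<1}\operatorname{Re}H(\omega),\qquad H(\omega)=\sum_{i\ge1}h_i\,\omega^i .$$

| Method, with $0\le\beta<1$ | $h_i$ | $\vartheta$ |
|---|---|---|
| Gradient descent | $\eta$ | $\eta/2$ |
| Heavy ball | $\eta\frac{1-\beta^{i}}{1-\beta}$ | $\frac{\eta(1+\beta)}{2(1-\beta)^2}$ |
| Nesterov, constant momentum | $\eta\frac{1-\beta^{i+1}}{1-\beta}$ | $\frac{\eta(1-\beta+2\beta^2)}{2(1-\beta)^2}$ |

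To check the last row, write $H=\frac{\eta}{1-\beta}\big(\frac{\omega}{1-\omega}-\frac{\beta^2\omega}{1-\beta\omega}\big)$. The first fraction has real part at least $-1/2$, and the second has real part at most $\beta^2/(1-\beta)$. Both values are approached as $\omega\to1$ along the unit circle. For the heavy ball, replace $\beta^2$ by $\beta$.

At the standard step $\eta=1$, Nesterov's method has $\vartheta-1=\frac{3\beta-1}{2(1-\beta)^2}$. Its index therefore crosses $1$ at $\beta=1/3$.

### 3.2 The Recovery Problem

Fix a method. A **scheme of size $S\ge2$** consists of an admissible loss, a horizon $T\le S$, and a readout $R$ that maps $(z_0,\dots,z_T)$ to an estimate. These may be random but may not depend on $P$. The scheme *succeeds* on $P$ to accuracy $\epsilon$ if, with probability at least $1/2$, one of the following holds.

(i) Every $(1/S)$-run gives an estimate within $\epsilon$ of the parameter of $P$.

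(ii) The exact run gives such an estimate, and $R$ is $S$-Lipschitz for the norm $\max_n\|z_n\|$.

Our lower bounds allow either alternative, any dimension, and any amount of computation. Our upper bounds deliver both alternatives, with a linear readout and a polynomial time loss in polynomial dimension.

Let $\mathcal G_d$ be the following class of distributions. The covariate $x\in[-1,1]^d$ has density at most $2$ relative to the uniform distribution. The label $y\in\{\pm1\}$ has mean
$$f(x)=g\big(\langle w,x\rangle/\sqrt d\big),$$
where $\|w\|=1$ and $g:\mathbb R\to\mathbb R$ is unknown, with all difference quotients in $[1/4,1]$. The parameter is $w$.

**Theorem 1.** *(a) For the accelerated method, and for every stationary method with $\vartheta>1$, some scheme of size $(d/\epsilon)^{O(1)}$ succeeds on all of $\mathcal G_d$ to accuracy $\epsilon$, for any $\epsilon\le 1/2$.*

*(b) For every stationary method with $\vartheta<1$, any scheme that succeeds on all of $\mathcal G_d$ to accuracy $1/d$ has size $d^{\Omega(\log d/\log\log d)}$.*

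The gap is larger for staircase functions [1]. Here $d$ is even, $x$ is uniform on $\{\pm1\}^d$, $y\in\{\pm1\}$, and
$$\mathbb E[y|x]=\frac1d\sum_{i=1}^{d/2}x_{j_1}x_{j_2}\cdots x_{j_i} \tag{5}$$
for unknown distinct indices. The parameter is the indicator vector of $\{j_1,\dots,j_{d/2}\}$.

**Theorem 2.** *For the methods of Theorem 1(a), some scheme of size $d^{O(1)}$ succeeds on all staircases to accuracy $1/3$, in $O(d\log d)$ steps. For the methods of Theorem 1(b), this requires size $2^{\Omega(\sqrt d)}$.*

Both theorems are derived in Section 6 from the general results of the next two sections.

## 4 Optimization above the Threshold

### 4.1 Amplifying a Faint Signal

Call a method **amplifying** if there is a constant $n_1$ with the following property. For every $j\ge n_1$ and $A\ge2$, there are a time $j'$ with $j<j'\le j+C\log A$ and symmetric $2\times2$ matrices $0\preceq K_n\preceq I$ such that feeding the method with
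$$v_n=0\ \ (n<j),\qquad v_j=(1,0),\qquad v_n=K_nz_n\ \ (j<n<j')$$
gives $\|z_{j'}\|\ge A$. We call this trajectory the *response*.

**Lemma 1.** *The accelerated method is amplifying. So is every stationary method with $\vartheta>1$.*

*Proof.* For the accelerated method, choose $n_1$ so that $\beta_n\ge0.9$ for $n\ge n_1$. If $(K_n,K_{n+1},K_{n+2})=(I,0,0)$, then (4) gives $\bar z_{n+1}=0$ and
$$\bar z_{n+3}=z_{n+2}=-\beta_n(1+\beta_{n+1})\,\bar z_n .$$
Start from $\|\bar z_{j+1}\|=1$ and repeat this pattern. Then $\|z_{j+3i}\|\ge1.7^i$ for $i\ge1$.

For a stationary method, take $j=0$ and identify $\mathbb R^2$ with $\mathbb C$. Choose $|\omega_0|<1$ with $\operatorname{Re}H(\omega_0)<-1$, and put $\lambda=-1/H(\omega_0)$. Then $|\lambda|<1$ and $\operatorname{Re}\lambda>|\lambda|^2$. Feed $v_0=1$, and $v_n=\lambda z_n$ for $n\ge1$.

This input has the required form. If $z_n=0$, take $K_n=0$. Otherwise let $K_n$ have the matrix
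$$\begin{pmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&1-\operatorname{Re}\lambda\end{pmatrix}$$
in the orthonormal basis $(z_n,iz_n)/|z_n|$. It maps $z_n$ to $\lambda z_n$. Its trace is $1$ and its determinant is $\operatorname{Re}\lambda-|\lambda|^2>0$, so $0\preceq K_n\preceq I$.

Let $Z(\omega)=\sum_{n\le J}z_n\omega^n$. By the recursion, the power series $Z+H\cdot(1+\lambda Z)$ has no terms of degree at most $J$. Its value at $\omega_0$ is $H(\omega_0)$, whose modulus exceeds $1$. Bounding its remaining coefficients by (3) gives
$$1\le C_h\Big(1+J\max_{n\le J}|z_n|\Big)\sum_{n>J}n|\omega_0|^n .$$
Hence $\max_{n\le J}|z_n|$ grows exponentially in $J$. □

**Theorem 3.** *Fix an amplifying method, a statistical algorithm with parameters $(k,N,\tau)$, and $\delta\in(0,1)$. Put $M=2kN/(\tau\delta)$. There are*

- *a random admissible, strongly convex loss on $\mathbb R^{2kN+1}$,*
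- *a horizon $T=O(k\log M)$ and a tolerance $\zeta=M^{-O(1)}$, and*
- *a linear map $R$ of norm $M^{O(1)}$,*

*such that for every $P$, with probability at least $1-\delta$, every $\zeta$-run makes $Rz_T$ the output of an execution on $P$.*

The loss is explicit. Given the method's constants, one gradient costs one evaluation of a map $q_t$ and polynomially many arithmetic operations. The next two subsections prove the theorem. We first let the loss change with time, and then remove that liberty.

### 4.2 Running an Algorithm with Changing Losses

**Rounding.** For each $t$, draw an independent, uniformly shifted grid of cubes of side $\tau$ in $\mathbb R^N$. Let $[s]_t$ be the center of the cube containing $s$. Then
$$s_0=0,\qquad m_t=\mathbb E_P\,q_t(s_{t-1};\xi),\qquad s_t=[m_t]_t$$
defines an execution. Put $r=1/(4M)$. Since $m_t$ is independent of the $t$-th grid, with probability at least $1-8rkN/\tau=1-\delta$ every $m_t$ is at least $4r$ from the faces of its cube. Assume this event from now on.

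Let $\psi_t$ be a product of $N$ smooth one dimensional cutoffs. It equals $0$ within distance $r$ of the faces of the $t$-th grid, and $1$ at distance $2r$ or more. Define
$$F_1(s;\xi)=q_1(0;\xi),\qquad F_t(s;\xi)=\psi_{t-1}(s)\,q_t([s]_{t-1};\xi)\quad(t\ge2).$$
These maps are smooth in $s$, and their first two derivatives are bounded by $M^{O(1)}$. For $t\ge2$,
$$F_t(s;\xi)=q_t(s_{t-1};\xi)\quad\text{whenever }\|s-m_{t-1}\|_\infty\le2r. \tag{6}$$

**Registers.** The variable $z$ consists of $k$ registers $z^1,\dots,z^k\in(\mathbb R^2)^N$. Fix a smooth function $\mathrm{clip}$ that is the identity on $[-1,1]$ and is bounded along with its first two derivatives. Let
$$V_t(s,z^t;\xi)=\sum_{i=1}^N\mathrm{clip}(z^t_{i,1})\,F_{t,i}(s;\xi).$$
Choose $A=M^{O(1)}$, with $A\ge2$, so that the gradient and Hessian of every $V_t$ have norm at most $A/2$.

Starting from $n_1$, apply the amplifying property with $j=n_t$ and gain $A$. This gives a time $n_{t+1}$, matrices $K_n$, and a final response $\gamma_t\in\mathbb R^2$ with $\|\gamma_t\|\ge A$. Set $T=n_{k+1}=O(k\log M)$. Register $t$ is read by the linear map
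$$(R_tz)_i=A\langle z^t_i,\gamma_t\rangle/\|\gamma_t\|^2,$$
which has norm at most $1$. The losses are
$$\ell_n(z;\xi)=\begin{cases}0,&n<n_1,\\[2pt] \frac14\|z^{t-1}\|^2+\frac14\|z^t\|^2+\frac1A V_t(R_{t-1}z,z^t;\xi),&n=n_t,\\[2pt] \frac12\sum_i\langle z^t_i,K_nz^t_i\rangle,&n_t<n<n_{t+1}.\end{cases}$$
For $t=1$, read $z^0$ and $R_0z$ as zero. Each $\ell_n$ is admissible. Step $n_t$ writes a faint copy of $m_t$ into register $t$, and the following steps amplify it.

**Lemma 2.** *There are $\zeta_0=M^{-O(1)}$ and $B_0=M^{O(1)}$ such that the following holds for every $\zeta_0$-run on these losses, and for every initial segment of one. All iterates have norm at most $B_0$, and $\|R_tz_{n_{t+1}}-m_t\|_\infty\le r$ for each $t$.*

*Proof.* We start with a growth estimate. Suppose nonnegative numbers satisfy
$$y_n\le b+\sum_{n_t\le j<n}C_h(n-j)\,y_j\qquad(n_t\le n\le n_{t+1}).$$
Choose $C'>1$ with $C_h\sum_{i\ge1}i\,C'^{-i}\le1/2$. Induction gives $y_n\le2b\,C'^{\,n-n_t}$. The window has length $O(\log A)$, so $y_n\le M^{O(1)}b$.

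Now induct on $t$. Until time $n_t$, register $t$ is driven only by gradient errors. Its norm is therefore at most $C_hT^2\zeta_0$, which we may take below $1$. By (6) and the inductive hypothesis, the gradient of the risk in $z^t_i$ at time $n_t$ is
$$\frac{m_{t,i}}A\,(1,0)+\frac12z^t_i .$$
By linearity, during the window $z^t_i$ equals $m_{t,i}/A$ times the response, plus a deviation. The norm of the deviation obeys the growth estimate with $b=C_hT^2\zeta_0$, so it is at most $r$ for a suitable $\zeta_0=M^{-O(1)}$. Applying $R_t$ at time $n_{t+1}$ proves the second claim.

The response itself obeys the growth estimate with $b=C_hT$, so it is bounded by $M^{O(1)}$. At time $n_{t+1}$ the register receives the gradient $z^t/2$, because $F_{t+1}$ is locally constant by (6). Afterwards it receives only errors. The first claim now follows from (3). □

### 4.3 Circumventing the Change of Losses

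We add one coordinate that serves as a clock.

The function $\ell_n-\frac14\|z\|^2$ is a quadratic form, plus possibly the term $V_t/A$ acting on separate registers. Diagonalize the quadratic form as $\sum_e\lambda_e\langle e,z\rangle^2/2$, where $|\lambda_e|\le1/2$. Fix a smooth function $\mathrm{sq}$ that equals $u^2/2$ on $[-1,1]$, has $|\mathrm{sq}''|\le1$, and is bounded along with its derivative. Replace each $\langle e,z\rangle^2/2$ by $B_0^2\,\mathrm{sq}(\langle e,z\rangle/B_0)$, and call the result $U_n$.

Then $\ell_n=\frac14\|z\|^2+U_n$ on the ball of radius $B_0$, and everywhere
$$\|\nabla^2U_n\|\le\tfrac12,\qquad |U_n|+\|\nabla U_n\|\le M^{O(1)}.$$

Let $\chi_n:\mathbb R\to[0,1]$ be translates of one smooth bump. The bump $\chi_n$ equals $1$ within $1/(8C_h)$ of $c_n/2$, and vanishes at distance $1/(4C_h)$ or more. By (3), at most one bump is nonzero at any point. The single loss is
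$$\ell(c,z;\xi)=\frac a2c^2-\frac c2+\frac14\|z\|^2+(1-a)\rho^2\sum_{n<T}\chi_n(c)\,U_n(z/\rho;\xi). \tag{7}$$
We choose $a$, then $\rho$, then $\zeta$, each a sufficiently small inverse power of $M$.

**Admissibility.** The $z$-block of the Hessian has spectrum in $[a/2,\,1-a/2]$. The $cc$ entry is $a$ up to an error of $\rho^2M^{O(1)}$, and the mixed block has norm at most $\rho M^{O(1)}$. For small $\rho$, the whole Hessian therefore has spectrum in $[a/4,\,1-a/4]$. The gradient at the origin has norm at most $1/2+\rho\le1$.

**Correctness.** Consider a $\zeta$-run. We claim that at each time $n\le T$ the clock is within $1/(8C_h)$ of $c_n/2$, and that $z/\rho$ has so far been a $\zeta_0$-run on the losses $\ell_j$.

Suppose this holds through time $n<T$. At each time $j\le n$ we then have $\chi_j=1$ and $\chi_j'=0$, so the clock's gradient is $ac-1/2$. Since $|c|\le C_hT^2+1$, the clock at time $n+1$ differs from $c_{n+1}/2$ by at most
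$$C_hT^2\big(\zeta+a(C_hT^2+1)\big)\le1/(8C_h).$$
By Lemma 2, $\|z/\rho\|\le B_0$. Hence the $z$-gradient of (7) at time $n$ is $\rho\,[\nabla\ell_n-a\nabla U_n](z/\rho)$. The error seen by $z/\rho$ is at most $\zeta/\rho+aM^{O(1)}\le\zeta_0$. This proves the claim.

Let $R$ discard the clock and apply $R_k/\rho$. By Lemma 2, its value at time $T$ is within $r\le\tau$ of $m_k$ in every coordinate. So this value, preceded by $s_0,\dots,s_{k-1}$, is an execution. Theorem 3 follows. □

Along the run, single example gradients have norm $M^{O(1)}$. By Chebyshev's inequality, fresh minibatches of size $M^{O(1)}$ therefore meet the tolerance $\zeta$ with probability at least $1-\delta$.

## 5 Optimization below the Threshold

In this section the method is stationary and $\sigma=1-\vartheta>0$. Note that $\vartheta\ge0$, because $H(0)=0$. Sums over $n$ run from $0$ to $T$.

**Lemma 3.** *Suppose $y_n=-\sum_{j<n}h_{n-j}(a_j+e_j)$ and $\|a_n\|^2\le\langle a_n,y_n\rangle$ for $n\le T$. Then*
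$$\frac\sigma2\sum_n\langle a_n,y_n\rangle\le\frac2\sigma\sum_n\|e_n\|^2+\sum_n|\langle e_n,y_n\rangle| .$$

*Proof.* Put $v_n=a_n+e_n$ and $V(\omega)=\sum_nv_n\omega^n$. For $r<1$, Parseval's identity gives
$$\sum_nr^{2n}\langle v_n,y_n\rangle=-\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}H(re^{i\alpha})\,\|V(re^{i\alpha})\|^2\,d\alpha\le\vartheta\sum_nr^{2n}\|v_n\|^2 .$$
Let $r\to1$, and use $\vartheta\|a+e\|^2\le(1-\frac\sigma2)\|a\|^2+\frac2\sigma\|e\|^2$. □

Next we formalize a problem that needs many handovers. Let $u_1,\dots,u_k$ be random keys with finitely many values. A **ladder** with parameters $(k,\kappa,\nu)$ consists of distributions $P_t,Q_t$, $1\le t\le k$, that depend on the keys. The true distribution is $P=P_k=Q_k$. We require three properties.

(L1) $Q_t$ is determined by $u_1,\dots,u_t$.

(L2) $|P_s-P_t|\le\kappa P$ as measures, for all $s,t$.

(L3) Let $\Gamma$ be determined by $u_1,\dots,u_t$, with values in a Euclidean unit ball. Then, with expectations over the keys,
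$$\mathbb E\|(P_t-Q_t)\Gamma\|\le\nu,\qquad \mathbb E\|(P_s-P_{t+1})\Gamma\|\le\nu\quad(s>t).$$

Thus each level is faint, and knowing $t$ keys exposes only one more level.

**Theorem 4.** *Take a ladder with $k\ge3$ and $\kappa\le\sigma/48$, and let $\epsilon\le1/2$. Suppose that, given $u_1,\dots,u_{k-1}$, the parameter of $P$ falls in any fixed ball of radius $2\epsilon$ with probability at most $1/4$. If a scheme of size $S$ succeeds to accuracy $\epsilon$ for all values of the keys, then*
$$(S/\epsilon)^C\big[(24\kappa/\sigma)^{k-2}+k^2\nu\big]\ge1 .$$

*Proof.* Condition on the scheme, which is independent of the keys. Let $z^t_n$ denote the exact run on $Q_t$. By (L1), it is determined by the first $t$ keys.

*Step 1: the runs are bounded.* For an exact run with risk $L$, apply Lemma 3 with $y_n=z_n$, $a_n=\nabla L(z_n)-\nabla L(0)$ and $e_n=\nabla L(0)$. The hypothesis holds by (1). With $Z=\max_n\|z_n\|$, we get $\sum_n\|a_n\|^2\le CS(1+Z)$. Then (3) gives $Z\le CS^2\sqrt{1+Z}$, so $Z\le S^C$. Single example gradients along the run have norm at most $1+Z$.

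Let $\nu_*$ be the largest of the numbers
$$\|(P_t-Q_t)\nabla\ell(z^t_n)\|,\qquad\|(P_s-P_{t+1})\nabla\ell(z^t_n)\|\qquad(s>t,\ n\le T).$$
Then $\nu_*\le S^C$. By (L3), $\mathbb E\,\nu_*\le S^Ck^2\nu$.

*Step 2: divergences contract from one level to the next.* Put $D=\mathbb E_PD_\xi$ and
$$M_t=\max_{s>t}\sum_nD(z^s_n,z^t_n).$$
Step 1 gives $M_1\le S^C$. Fix $2\le t<s$, and abbreviate $z=z^s_n$, $z'=z^t_n$, $z''=z^{t-1}_n$. The difference $y_n=z-z'$ is driven by
$$\nabla L_{Q_s}(z)-\nabla L_{Q_t}(z')=a_n+e_n,\qquad\text{where } a_n=\nabla L_{P_s}(z)-\nabla L_{P_s}(z').$$
The remainder is
$$e_n=(P_s-P_t)[\nabla\ell(z')-\nabla\ell(z'')]+(P_s-P_t)\nabla\ell(z'')+(Q_s-P_s)\nabla\ell(z)+(P_t-Q_t)\nabla\ell(z').$$
Each of the last three terms has norm at most $\nu_*$. To the first term we apply (L2), together with (1) and (2). Since $D_\xi\ge0$ for every example,
$$\|e_n\|^2\le4\kappa^2D(z',z'')+S^C\nu_*, \tag{8}$$
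$$|\langle e_n,y_n\rangle|\le\kappa\big[D(z,z'')+D(z',z'')+D(z,z')\big]+S^C\nu_* .$$
Also, since $P_s\ge(1-\kappa)P$,
$$\langle a_n,y_n\rangle=\mathbb E_{P_s}[D_\xi(z,z')+D_\xi(z',z)]\ge\tfrac12D(z,z').$$

Write $\Sigma=\sum_n\langle a_n,y_n\rangle$. Lemma 3 applies by (1), and gives
$$\frac\sigma2\,\Sigma\le\Big(\frac{8\kappa^2}\sigma+2\kappa\Big)M_{t-1}+2\kappa\Sigma+S^C\nu_* .$$
Put $\varrho=24\kappa/\sigma\le1/2$. Rearranging,
$$2\Sigma\le\varrho M_{t-1}+S^C\nu_* . \tag{9}$$
Maximizing over $s$ gives $M_t\le\varrho M_{t-1}+S^C\nu_*$. Hence $M_t\le S^C(\varrho^{t-1}+\nu_*)$.

*Step 3: the last key is not seen.* Take $s=k$ and $t=k-1$. In this case
$$e_n=\nabla L_P(z^{k-1}_n)-\nabla L_{Q_{k-1}}(z^{k-1}_n).$$
Let $X$ be the largest of the norms $\|e_n\|$ and $\|z^k_n-z^{k-1}_n\|$. By (8), (9), (3) and $\sum_n\|a_n\|^2\le\Sigma$,
$$\mathbb E X^2\le S^C(\varrho^{k-2}+k^2\nu).$$

Suppose $X\le\epsilon/S$. Then $z^{k-1}$ is a $(1/S)$-run on $P$, and it is within $\epsilon/S$ of the exact run. Under either (i) or (ii), $R(z^{k-1})$ is then within $2\epsilon$ of the parameter. But $R(z^{k-1})$ is determined by the first $k-1$ keys, so this has probability at most $1/4$. Averaging over the scheme and using Markov's inequality,
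$$\tfrac12\le\tfrac14+(S/\epsilon)^2S^C(\varrho^{k-2}+k^2\nu).\qquad\square$$

It is essential that $\varrho$ does not depend on $T$. A direct comparison of distances between runs loses a factor $T$ at each level. Identity (2) avoids that loss.

The proof never uses that the loss is the same at every step. It therefore also covers any predetermined decay of the step size in gradient descent.

## 6 Performance Guarantees

### 6.1 Recovery with an Unknown Link

**Lemma 4.** *Let $P\in\mathcal G_d$, let $\|w'\|=1$, and let $p$ be a nondecreasing function of $\langle w',x\rangle$. Then $\|w-w'\|\le46\,d\,\|f-p\|_{L^2(P)}$.*

*Proof.* Assume $r=\|w-w'\|>0$, and let $e=(w-w')/r$. Then $\langle w,e\rangle=r/2=-\langle w',e\rangle$. Along $e$, the function $f-p$ therefore increases at rate at least $r/(8\sqrt d)$.

So each line parallel to $e$ meets the set $\{|f-p|\le s\}$ in length at most $16s\sqrt d/r$. The projection of the cube along $e$ has volume $2^{d-1}\|e\|_1\le2^{d-1}\sqrt d$. By the density bound, $P(|f-p|\le s)\le16sd/r$. Take $s=r/(32d)$. □

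*Proof of Theorem 1(a).* By Lemma 1 and Theorem 3, it suffices to give a polynomial statistical algorithm. We use the Isotron [18], and repeat its analysis to account for the tolerance.

Put $\bar x=x/\sqrt d$, and start from $\hat w=0$. At each iteration, split the range $[-1,1]$ of $\langle\hat w,\bar x\rangle$ into intervals $I$ of length $\gamma$. Estimate $\mathbb E1_I$ and $\mathbb E\,y1_I$ with tolerance $\tau=\gamma^2/d$. Adjust the estimates by $O(\tau)$ so that all masses are positive and all conditional means lie in $[-1,1]$.

Let $p$ be the weighted isotonic regression of these means. The estimated residuals sum to zero on each level set of $p$, and have nonpositive inner product with every nondecreasing sequence. Since $|g^{-1}|\le9$ on $[-1,1]$, it follows that
$$\mathbb E[(y-p)\,g^{-1}(p)]=O(\gamma),\qquad\mathbb E[(y-p)\langle\hat w,\bar x\rangle]\le O(\gamma).$$

Next estimate $\Delta=\mathbb E[(y-p)\bar x]$ and $\mathbb E(y-p)^2$. With function norms taken in $L^2(P)$, we have $\|\Delta\|\le\|f-p\|$ and
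$$\langle\Delta,w-\hat w\rangle\ge\mathbb E\big[(f-p)(g^{-1}(f)-g^{-1}(p))\big]-O(\gamma)\ge\|f-p\|^2-O(\gamma).$$
Add the estimate of $\Delta$ to $\hat w$, and project on the unit ball. This lowers $\|\hat w-w\|^2$ by at least $\|f-p\|^2-O(\gamma)$.

Within $1/\gamma$ iterations, some iterate therefore has $\|f-p\|^2=O(\gamma)$. So does the iterate with the least estimated squared error. Output its direction, or any unit vector if it is zero. By Lemma 4, it suffices to take $\gamma$ to be a small multiple of $\epsilon^2/d^2$. □

### 6.2 A Ladder of Generalized Linear Models

We split $w$ into blocks of geometrically decreasing size. The linear effect of each block is cancelled, on average, by a ripple in the link. The phase of that ripple is hidden unless the preceding block is known.

For large $d$, put
$$m=\lceil\log^2d\rceil,\qquad B=m^6,\qquad k=\Big\lfloor\frac{\log d}{2\log B}\Big\rfloor,\qquad a_t=B^{1-t}.$$
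Then $3\le k\le m/4$ and $km\le d$. Split the first $km$ coordinates of $x$ into blocks $x_1,\dots,x_k\in[-1,1]^m$. Let the keys $u_t$ be independent and uniform in $\{\pm1\}^m$. Define
$$\theta_t=\sum_{i\le t}a_i\langle u_i,x_i\rangle,\qquad\varphi_t=\theta_t/a_t\bmod2,\qquad w=(a_1u_1,\dots,a_ku_k,0)/\rho .$$
Here $\rho\in[\sqrt m,2\sqrt m]$ normalizes $w$ and does not depend on the keys. Put $A=\rho\sqrt d$.

**The Ripple.** Cut the circle $\mathbb R/2\mathbb Z$ into $2m$ equal arcs, labelled $(j,\pm)$. The *core* of an arc is its central part of relative length $1-1/m$. For $\varphi$ in the core $(j,\pm)$ and $v\in[-1,1]^m$, put
$$\pi(\varphi,v)=\frac{1\pm v_j/m}{1-1/m},\qquad b(\varphi)=\pm m^2\mathbf e_j ,$$
where $\mathbf e_j$ is the $j$-th basis vector. Put $\pi=0$ off the cores. Extend $b$ as a constant to the $1/(4m^2)$-neighborhood of each core, and linearly in between. Then $\|b\|_1\le m^2$ and $\|b'\|_1\le4m^4$. For uniform $\varphi$, summing over the cores gives
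$$\mathbb E\,\pi(\varphi,v)=1,\qquad\mathbb E\,\pi(\varphi,v)\,b(\varphi)=v. \tag{10}$$

**The Distributions.** For $1\le t\le s\le k$, define the following, with densities taken relative to the uniform distribution of $(x,y)$:
$$p_s=\prod_{i<s}\pi(\varphi_i,x_{i+1}),\qquad f_t=\frac1{2A}\Big[\langle u_1,x_1\rangle+\sum_{i=2}^ta_i\langle u_i,x_i-b(\varphi_{i-1})\rangle\Big],\qquad W_{s,t}=p_s(1+yf_t).$$
Directly from the definitions,
$$p_s\le e^{2k/(m-1)}\le2,\qquad|f_t|\le\tfrac12,\qquad|f_s-f_t|\le\frac1{2\sqrt d}. \tag{11}$$

Given the other blocks, $p_s$ depends on at most one coordinate of $x_s$. Any other coordinate of $x_s$ makes $\varphi_s$ uniform. So (10) gives $\int p_{s+1}=\int p_s$, and every $W_{s,t}$ is a probability density.

**Lemma 5.** *$W_{k,k}$ belongs to $\mathcal G_d$, with parameter $w$.*

*Proof.* Let
$$G(\theta)=\theta-\sum_{t<k}a_{t+1}\langle u_{t+1},b(\theta/a_t)\rangle,\qquad g(s)=\frac{G(As)}{2A}.$$
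Since $|G'-1|\le4km^4/B\le1/2$, the slopes of $g$ lie in $[1/4,1]$.

Where $p_k>0$, each $\varphi_t$ with $t<k$ lies in a core. Moreover $|\theta_k-\theta_t|/a_t\le2m/B\le1/(4m^2)$. Hence $b(\theta_k/a_t)=b(\varphi_t)$, and
$$g(\langle w,x\rangle/\sqrt d)=G(\theta_k)/(2A)=f_k.\qquad\square$$

**Lemma 6.** *Let $s<k$ and $t\le s+1$. If $\|\Gamma\|\le1$ and $\Gamma$ does not depend on $u_s$, then*
$$\mathbb E\big\|(W_{s+1,t}-W_{s,\min(s,t)})\Gamma\big\|\le9m(m+1)\,2^{-m/2}.$$

*Proof.* Fix the other keys. Apart from its dependence through $\varphi_s$, the density $W_{s+1,t}$ is affine in $u_s$. So, with $u_{s,0}=1$,
$$W_{s+1,t}=\sum_{\text{cores }I}\ \sum_{i=0}^mu_{s,i}\,F_{I,i}(\xi)\,1\{\varphi_s\in I\}.$$
The functions $F_{I,i}$ do not depend on $u_s$. They are bounded by $3$, being Fourier coefficients of a function of $u_s$ that is bounded by $3$. By (10), replacing each indicator by its mean $|I|/2$ turns the right side into $W_{s,\min(s,t)}$.

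Two sign vectors $u\ne\pm u'$ are linearly independent. Integrating characters over the cube shows that $(\langle u,x_s\rangle,\langle u',x_s\rangle)\bmod2$ is uniform on the torus. As $u_s$ varies with its first coordinate fixed, the functions $1\{\varphi_s\in I\}-|I|/2$ are therefore orthogonal, with norm at most $1$.

Apply Bessel's inequality to each of these two families. This gives
$$\mathbb E_{u_s}\Big\|\int F_{I,i}\,\Gamma\,\big(1\{\varphi_s\in I\}-|I|/2\big)\Big\|^2\le18\cdot2^{-m}.$$
Take square roots and sum over the $2m(m+1)$ pairs $(I,i)$. □

*Proof of Theorem 1(b).* Let $P_t=W_{k,t}$ for all $t$, and let $Q_t=W_{t+1,t}$ for $t<k$. Property (L1) is immediate. By (11), property (L2) holds with $\kappa=d^{-1/2}$.

For (L3), let $\Gamma$ be determined by $u_1,\dots,u_t$, and apply Lemma 6 for $s=k-1,\dots,t+1$ in turn. This replaces $P_t$ by $Q_t$. It also replaces each of $P_{t+1},\dots,P_k$ by the same distribution $W_{t+1,t+1}$. So (L3) holds with $\nu=2^{-m/3}$ for large $d$.

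Different values of $u_k$ give parameters at distance at least $2a_k/\rho>4/d$. Theorem 4 therefore applies with $\epsilon=1/d$, and gives
$$(Sd)^C\big[d^{-(k-2)/3}+k^22^{-m/3}\big]\ge1 .$$
Since $k=\Theta(\log d/\log\log d)$ and $m\ge\log^2d$, the theorem follows. □

### 6.3 Staircases

*Proof of Theorem 2.* Suppose $j_1,\dots,j_i$ are known. For any other index $j$, the expectation $\mathbb E[y\,x_{j_1}\cdots x_{j_i}x_j]$ is $1/d$ if $j=j_{i+1}$, and $0$ otherwise. This gives a statistical algorithm with $O(d)$ rounds, width $O(d)$ and tolerance $1/(3d)$. Theorem 3 proves the first claim.

For the second claim, draw the indices uniformly at random. Put
$$m=\lfloor\sqrt d\rfloor,\qquad k=\lfloor\sigma\sqrt d/100\rfloor,\qquad i_t=d/2-(k-t)m.$$
Let the first $t$ keys reveal $j_1,\dots,j_{i_t}$. Let $P_t=Q_t$ be obtained by truncating the sum (5) at $i_t$. Then (L1) holds. So does (L2) with $\kappa=\sigma/50$, because $2km/d\le\sigma/50$.

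Given the first $t$ keys, a term of degree $i>i_{t+1}$ is uniform over $\binom{d-i_t}{i-i_t}\ge2^m$ orthonormal characters. By Bessel's inequality, it contributes at most $2^{-m/2}/d$ to the expectation in (L3). So (L3) holds with $\nu=2^{-m/2}$.

Given $k-1$ keys, the parameter is uniform over at least $2^m$ points at mutual distance at least $\sqrt2$. Theorem 4 with $\epsilon=1/3$ gives $S=2^{\Omega(\sqrt d)}$. □

## 7 Discussion and Related Work

**Objective:** The Isotron and its descendants [18, 17, 15] learn GLMs with an unknown link in polynomial time. Acharyya and Ghosh [4] observed that $\phi(y)+\phi^*(\langle w,x\rangle)-y\langle w,x\rangle$ is jointly convex in $\phi$ and $w$, and used it to interpret those algorithms as gradient descent. Theorem 1(b) shows that, with noisy labels, gradient descent on an admissible loss cannot do the Isotron's work at polynomial size.

Their particular objective can be examined directly. For binary labels, its expectation depends only on the law of $x$, on $\mathbb Ey$ and on $\mathbb E[yx]$. In Section 6.2, the law of $x$ does not involve $u_k$. Neither do the two moments, as one sees by integrating out a free coordinate of $x_{k-1}$ and using (10). That objective is thus the same function for $2^m$ different parameters. This remark does not concern their noiseless setting, or labels drawn from the matching exponential family.

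**Guarantees:** Abbe and Sandon [3] and Abbe et al. [2] showed that gradient methods can simulate statistical query algorithms, using nonconvex networks. Theorem 3 shows that momentum makes nonconvexity unnecessary. Theorem 2 shows that plain gradient descent with $\eta<2$ needs it. Chatziafratis et al. [10] encode computations in online gradient descent on a changing sequence of convex losses, a setting with no unknown distribution to learn.

Feldman et al. [13] derive lower bounds for convex formulations from statistical query hardness. That route is closed here, since our problems are easy for statistical queries. Chornomaz et al. [11] bound the dimension of convex reductions, whereas our bounds hold in every dimension. The earlier separations we know between gradient methods in convex learning, such as [6], are polynomial.

**Method:** Gradient descent is stable on smooth convex losses [14]. Attia and Koren [7] discovered that Nesterov's method can be exponentially unstable, and the period three pattern in Lemma 1 is a version of their mechanism. We use that instability to compute.

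The condition $\vartheta<1$ is the circle criterion of control theory [23]; see [21] for such tools in optimization. Lemma 3 is the usual passivity argument. The constant $1/3$ appears as a sufficient condition for convergence of inertial proximal iterations in Alvarez and Attouch [5]. What is new here is that these conditions mark a boundary of learnability.

Random rounding of query answers follows [16]. The hard GLMs combine a hidden direction, as in [12], with masking of one key by another, as in [19]. The use of Bessel's inequality goes back to [9].

**Assumptions:** The lower bounds concern losses that are convex and smooth on every example, with gradients of the population risk. They do not cover constrained or saddle point formulations, data dependent step sizes, or schemes that exploit individual examples in small batches.

## 8 Conclusion

Whether a convex loss can learn a GLM without knowing its link depends on the method that is run on it. Above index $1$, a single strongly convex loss can carry out any statistical query algorithm. Below index $1$, a nearly linear unknown link already forces superpolynomial cost, and staircases force cost $2^{\Omega(\sqrt d)}$. For Nesterov's method at its standard step size, the change occurs at momentum $1/3$.
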